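# Learning Lambek grammars from proof frames without the occurs check

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonato and Retoré learn rigid Lambek grammars from proof frames by unifying categories. Their algorithm rejects an equation such as $x=x/p$, although this equation has a solution as an infinite periodic tree.

What does the learner acquire if it accepts such solutions? We prove that rigid Lambek grammars with rational categories generate exactly the recursively enumerable languages without the empty word. Apart from one-word sentences, a single division suffices. The modified algorithm identifies a maximal learnable class, and every rigid rational lexicon is part of one that it infers from sentences of at most three words.

We also show that the full occurs check is not needed to avoid this. If only centre-embedded recursion is rejected, the grammars remain context-free. This extends Pentus's theorem to a class of infinite categories of unbounded order.

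## 1 Presentation

Two facts make Lambek grammars [15] attractive for grammatical inference:

1. Their languages are context-free [19], so whatever has been learnt can be parsed. With one division, derivability itself is decidable in polynomial time [21].
2. Rigid grammars, which have one category per word, can be identified in the limit from proof nets whose category names have been erased. This is the theorem of Bonato and Retoré [2], in the line of Buszkowski and Penn [4] and Kanazawa [14].

Consider the examples *keep reading* and *keep [reading novels]*, with every function on the left of its argument. They give *keep* a category $s/x$, and they give *reading* both $x$ and $x/p$. The algorithm of [2] fails here because of the *occurs check*. Unification without this check is familiar from logic programming [6]. It returns a *rational* tree, that is, a tree with finitely many distinct subtrees.

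The frames of [2] are well suited to such trees, since their axioms may carry complex categories. An infinite category can be opened to a finite depth and the remainder passed through an axiom. Proofs stay finite and cut-free, and a lexicon still has finitely many subformulae. No contraction, additive connective or modality has been added. With elimination rules alone, the subformulae would be the nonterminals of a context-free grammar.

One might therefore expect to gain only a little iteration. In fact one gains every recursively enumerable language, already with a rigid lexicon.

The closest earlier result is Buszkowski's [3]: finitely many nonlogical axioms give Lambek grammars this same power. There the axioms may be arbitrary rewriting rules, several of which can apply to one symbol. Our construction needs only *definitions* $q\dashv\vdash q'/q''$, at most one for each atom $q$. Recursive definitions have been used to encode computation in ordered logic [10] and in linear logic with fixed points [9], with additive connectives providing choice. For finite categories, Safiullin [20] showed that lexical choice can be eliminated if the sentence category may be complex. On the context-free side, Lin and Wang [17] recently extended Pentus's theorem to atomic assumptions $p_1,\dots,p_k\vdash q$, which do not include our recursive definitions. We know of no earlier study of the generative power or the learnability of rational Lambek grammars.

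- **Section 2** defines rational grammars and their proof frames.
- **Section 3** determines what the algorithm learns without the occurs check.
- **Sections 4 and 5** prove the main theorem. A language is encoded in a finitely presented group, and the group is simulated with one division.
- **Section 6** proves that grammars without centre embedding are context-free.
- **The conclusion** discusses the limits of these results.

## 2 Rational categories and their proof frames

The *atoms* are a constant $s$ and infinitely many variables. A *rational category* is a finite or infinite ordered binary tree with finitely many distinct subtrees, whose leaves are atoms and whose other nodes are labelled $/$, $\backslash$ or $\otimes$. Equality of categories is equality of trees.

We use the following standard facts [7, 13].

- Equality of rational trees is decidable.
- A finite system $X_i=t_i(X_1,\dots,X_m)$, whose right sides are finite terms other than unknowns, has a unique solution. This solution is rational.
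- A finite set of equations between finite terms which is solvable in trees has a most general unifier. This unifier is rational and computable.

Sequents have nonempty antecedents. They are derived, in finitely many steps, from axioms $A\vdash A$ with $A$ arbitrary, by the rules

$$
\frac{\Delta\vdash A\qquad \Gamma,B,\Gamma'\vdash C}{\Gamma,B/A,\Delta,\Gamma'\vdash C}
\qquad
\frac{\Gamma,A\vdash B}{\Gamma\vdash B/A}
\qquad
\frac{\Gamma,A,B,\Gamma'\vdash C}{\Gamma,A\otimes B,\Gamma'\vdash C}
\qquad
\frac{\Gamma\vdash A\qquad\Delta\vdash B}{\Gamma,\Delta\vdash A\otimes B}
$$

and the mirror images of the first two for $\backslash$.

A *rational grammar* $G$ assigns finitely many rational categories to each word of a finite vocabulary $\Sigma$. It is *rigid* if each word $a$ has at most one category, written $G(a)$. Its language $L(G)$ consists of the strings having a choice of categories that derives $s$. Clearly $L(G)$ is recursively enumerable.

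A *truncation* of a category is a finite tree obtained by cutting it at some nodes. Each leaf is labelled by the subtree that stood there, regarded as an atom.

**Proposition 1.** *A sequent of rational categories is derivable if and only if its categories can be truncated so as to give a sequent derivable in the ordinary Lambek calculus.*

*Proof.* No rule copies or erases an occurrence of a category. Given a derivation, cut the categories at the occurrences that reach its axioms. The same inferences then derive the truncated sequent. Conversely, replace each atom throughout a derivation by the subtree that it names. ∎

The proof nets of $G$ are the proof nets of these truncated sequents, with conclusion $s$. Erasing the labels of the leaves, except on the axiom of the conclusion, gives the set $\mathsf{sPF}(G)$ of *proof frames* of $G$. For finite categories this is the definition of [2].

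## 3 The RG algorithm without the occurs check

Let $D$ be a finite set of frames. Label the axiom of each conclusion by $s$, and all other axioms by distinct variables. Each occurrence of a word $a$ then has a finite category $t$. Write down the equation $z_a=t$, where $z_a$ is a variable reserved for $a$.

**Definition 1.** If these equations have a most general rational unifier $\theta$, then $RG^\infty(D)$ is the rigid grammar assigning $\theta(z_a)$ to each word $a$ of $D$. It is output as a minimal graph with canonically named variables. A rigid rational grammar $G$ is *finitely determined* if $\mathsf{sPF}(G)=\mathsf{sPF}(RG^\infty(D))$ for some finite $D$.

Write $G\sqsubseteq G'$ when some substitution turns every assignment of $G$ into an assignment of $G'$. This implies $\mathsf{sPF}(G)\subseteq\mathsf{sPF}(G')$. The next proposition is the basic property of the algorithms of [2, 4], and its proof does not depend on finiteness.

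**Proposition 2.** *For rigid rational $G$, we have $D\subseteq\mathsf{sPF}(G)$ if and only if $RG^\infty(D)$ exists and $RG^\infty(D)\sqsubseteq G$.*

*Proof.* The inclusion says that the axioms of $D$ can be labelled so that every occurrence of a word $a$ receives $G(a)$. Equivalently, the equations have a solution with $z_a=G(a)$. Their solutions are exactly the instances of the most general one. ∎

In particular $D\subseteq\mathsf{sPF}(RG^\infty(D))$ whenever this grammar exists.

**Proposition 3.** *Every rigid rational grammar $G$ over $\Sigma$ is, up to renaming, the restriction to $\Sigma$ of some $RG^\infty(D)$, where the frames of $D$ have at most three words. If $G$ uses only $/$, these frames use only the elimination of $/$.*

*Proof.* Let $T$ range over $s$ and the subtrees of the categories of $G$. Take two new words $b_T,t_T$ for each $T$. Put in $D$ the one-word sentence $b_s$ and the following frames, in which the first word is applied to the rest:

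- $t_T\,b_T$ for every $T$, and $t_{G(a)}\,a$ for every word $a$ that has a category;
- $t_B\,[b_T\,b_A]$ if $T=B/A$, and $t_B\,[b_A\,b_T]$ if $T=A\backslash B$, with $b_T$ applied to $b_A$;
- $t_T\,[b_A\,b_B]$ if $T=A\otimes B$, with the bracket formed by product introduction.

Write $x_T$ for $z_{b_T}$. After the axiom variables have been eliminated, the equations are
$$z_{t_T}=s/x_T,\qquad z_a=x_{G(a)},\qquad x_s=s,$$
$$x_{B/A}=x_B/x_A,\qquad x_{A\backslash B}=x_A\backslash x_B,\qquad x_{A\otimes B}=x_A\otimes x_B.$$
For a variable $p$, the unknown $x_p$ is unconstrained, and we rename it $p$. The most general solution is then $x_T=T$. ∎

**Proposition 4.** *Let $X=X/p$. The grammar $G$ with $G(a)=s/X$ and $G(b)=X$ is not finitely determined.*

*Proof.* Counting leaves labelled $s$ and $X$ shows that a proof net of $G$ contains one $a$ and one $b$. Counting leaves labelled $p$ shows that both copies of $X$ are unfolded the same number $k$ of times. Every $k$ occurs, by expanding the axiom $X\vdash X$.

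For $m\ge k$, the same frame belongs to the grammar in which $X$ is replaced by the finite category $(\cdots(q/p)\cdots)/p$ with $m$ arguments. By Proposition 2, for every finite $D\subseteq\mathsf{sPF}(G)$ the categories of $RG^\infty(D)$ are therefore finite. Such a grammar generates these frames for only finitely many $k$. ∎

A learner *identifies* a class if, on every enumeration of the frames of a member, its outputs stabilise on a grammar with the same frames. Gold's theorem [11] says that this is impossible if the class contains a strictly increasing infinite chain of languages together with its union.

**Theorem 1.** *The algorithm $RG^\infty$ identifies the finitely determined grammars. This class contains all rigid grammars with finite categories, and it is a proper subclass of the rigid rational grammars. No learner identifies a strictly larger class of rigid rational grammars.*

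*Proof.* Let $G_0=RG^\infty(D_0)$. On any enumeration of $\mathsf{sPF}(G_0)$, the sample $D$ eventually satisfies $D_0\subseteq D\subseteq\mathsf{sPF}(G_0)$. Proposition 2 gives both $RG^\infty(D)\sqsubseteq G_0$ and $G_0\sqsubseteq RG^\infty(D)$. The two grammars thus differ by a renaming, and the output has stabilised.

On frames of a grammar with finite categories, $RG^\infty$ agrees with the algorithm of [2]. The convergence theorem of that paper shows that such a grammar is finitely determined. The subclass is proper by Proposition 4.

Finally, suppose that $G$ is not finitely determined. Let $D_1\subseteq D_2\subseteq\cdots$ be finite sets exhausting $\mathsf{sPF}(G)$. By Proposition 2, the languages $\mathsf{sPF}(RG^\infty(D_i))$ increase and have union $\mathsf{sPF}(G)$. None of them equals this union, so Gold's theorem applies. ∎

By Proposition 3, to know what the learner can produce we must know what arbitrary rigid rational lexicons generate.

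## 4 Encoding a language in a group

A standard way to show that a Lambek sequent is not derivable is to evaluate it in a group, as in [19]. One group element per word cannot describe an arbitrary language, since two strings that share one context would share all their contexts. We shall instead give each word a product of cosets.

We use Higman's embedding theorem [12]: *a finitely generated group with a recursively enumerable set of defining relations embeds in a finitely presented group.*

Let $K\subseteq\Sigma^+$ be recursively enumerable, with all its strings of length at least two. Write $w_j$ for the $j$-th symbol of $w$. Let $N$ be the free group on $u,v$. Choose a computable injection $m$ from the pairs $(w,j)$ with $w\in\Sigma^+$ and $1\le j\le|w|$ into the natural numbers, and put
$$n_{w,j}=u^{m(w,j)}\,v\,u^{-m(w,j)}.$$
These elements freely generate a subgroup of $N$. Define
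$$H_K=\Big\langle\,\Sigma,u,v,\sigma\ \Big|\ \prod_{j=1}^{|w|}n_{w,j}\,w_j\,n_{w,j}^{-1}=\sigma\quad(w\in K)\Big\rangle.\tag{1}$$
Sending $\Sigma$ and $\sigma$ to $1$ retracts $H_K$ onto $N$, so $N$ is a subgroup of $H_K$.

**Proposition 5.** *If $b_1,\dots,b_l\in\Sigma$ and $\sigma\in Nb_1Nb_2\cdots Nb_lN$ in $H_K$, then $b_1\cdots b_l\in K$.*

*Proof.* We map $H_K$ to a wreath product. For a group $W$, form $W^N\rtimes N$, where $W^N$ consists of all functions $N\to W$ and $(hfh^{-1})(g)=f(gh)$. Fix $N$ pointwise, and send each $b\in\Sigma\cup\{\sigma\}$ to a function $f_b$. This defines a homomorphism provided that
$$\prod_{j=1}^{|w|}f_{w_j}(g\,n_{w,j})=f_\sigma(g)\qquad(g\in N,\ w\in K).\tag{2}$$
Regard the values $f_b(g)$ as unknowns, and index these equations by $(g,w)$. The unknowns within one equation are distinct.

*The incidence graph of equations and unknowns is a forest.* For each $g$, the unknown $f_\sigma(g)$ and the equations $(g,w)$ form a star. Contract this star to a vertex $g$. The remaining edges join $g$ to $f_{w_j}(gn_{w,j})$, and we label such an edge $(w,j)$. Distinct edges at any vertex have distinct labels. A cycle with labels $e_1,\dots,e_{2t}$ would therefore give a nonempty reduced relation
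$$n_{e_1}n_{e_2}^{-1}\cdots n_{e_{2t-1}}n_{e_{2t}}^{-1}=1,$$
which is impossible.

*A solution of (2).* Take two vertices $\alpha,\omega$. For each $w\in K$ draw a directed path from $\alpha$ to $\omega$ spelling $w$, these paths being otherwise disjoint. Let $F$ be the free group on the vertices of this graph, and let $W=F\times(\mathbb Q,+)$. Call the second coordinate the *weight*.

Set $f_\sigma(1)=(\alpha^{-1}\omega,0)$. If the $j$-th edge of the path of $w$ goes from $p$ to $q$, set $f_{w_j}(n_{w,j})=(p^{-1}q,0)$. This solves the equations $(1,w)$.

We extend this solution so that all other unknowns have positive weight. Root the component of $f_\sigma(1)$ in the incidence forest at that unknown. Root each other component at any unknown, and give it the value $(1_F,1)$. Then treat the remaining equations in order of depth. In each of them only the parent unknown already has a value.

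- If the parent is $f_\sigma(g)$, then $g\neq1$ and its weight is positive. Share this weight equally among the unknowns on the left. Give its $F$-coordinate to the first of them, and $1_F$ to the others.
- If the parent is on the left, give the other unknowns on the left the value $(1_F,1)$. There is at least one, as $|w|\ge2$. Define $f_\sigma(g)$ by the equation. Its weight is positive.

*Conclusion.* Suppose that $g_0b_1g_1\cdots b_lg_l=\sigma$ with $g_i\in N$. The retraction gives $g_0\cdots g_l=1$. Put $h_i=g_0\cdots g_{i-1}$, so that $\prod_i h_ib_ih_i^{-1}=\sigma$. Applying the homomorphism and evaluating at $1$ gives
$$f_{b_1}(h_1)\cdots f_{b_l}(h_l)=(\alpha^{-1}\omega,0).$$
Every factor must have weight zero. Hence the $i$-th factor comes from an edge labelled $b_i$ of our directed graph.

Group consecutive edges into maximal directed paths, the $t$-th going from $p_t$ to $q_t$. Then $p_t\ne q_t$ because the graph has no directed cycle, and $q_t\ne p_{t+1}$ by maximality. The $F$-coordinate $p_1^{-1}q_1p_2^{-1}q_2\cdots$ is thus a reduced word. Since it equals $\alpha^{-1}\omega$, there is a single path, going from $\alpha$ to $\omega$. Its label $b_1\cdots b_l$ belongs to $K$. ∎

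## 5 Rigid grammars for all recursively enumerable languages

Fix a recursively enumerable $L\subseteq\Sigma^+$, and put
$$K=\{a_1a_1a_2a_2\cdots a_na_n : a_1\cdots a_n\in L\}.$$
Embed $H_K$ in a finitely presented group $H$.

Present $H$ as a monoid by a finite alphabet $Z$ and a finite set $R$ of nonempty *relators*. Thus a string equals $1$ in $H$ exactly when it can be emptied by inserting and deleting relators. We may assume that $Z$ contains $\Sigma$, $u$, $v$, and letters $\bar u,\bar v,\bar\sigma$ for $u^{-1},v^{-1},\sigma^{-1}$.

We also mark the relators. Replace each relator $\rho$ by the two relators $e_\rho$ and $\rho e_\rho$, where $e_\rho$ is a new letter. This does not change the group. From now on $Z$ and $R$ denote the marked presentation, and $e$ is one fixed letter $e_\rho$.

### 5.1 The categories

For a sequence $\Theta=A_1,\dots,A_l$, write $B/\Theta$ for $(\cdots(B/A_l)\cdots)/A_1$. Take variables $y$ and $p_c$ for $c\in Z$. Write $[P]$ for the two-element sequence $y/P,\ P/y$.

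Let $k=|R|+2$. We introduce *names* $Q_c$ for $c\in Z$, names $P_1,\dots,P_k$, and names $B_c$ for $c\in\{u,v,\bar u,\bar v\}$. The following are abbreviations:

$$
\begin{aligned}
\Phi&=(y/y)/P_1,\ P_1/P_2,\ \dots,\ P_{k-1}/P_k,\ P_k\\
E&=[P_1],\dots,[P_k],\ \Phi\\
\Delta_c&=y/Q_c,\ p_c/y,\ E\\
\Delta_{c_1\cdots c_l}&=\Delta_{c_1},\dots,\Delta_{c_l}\\
J&=s/(y/\Delta_{\bar\sigma}).
\end{aligned}
$$

Let $\Theta_1,\dots,\Theta_k$ list the sequences $\Delta_r$ for $r\in R$ and the two one-element sequences $J$ and $y$. The names denote the unique rational solution of
$$Q_c=p_c/\Delta_c,\qquad P_i=P_i/\Theta_i,\qquad B_c=B_c/\Delta_c.\tag{3}$$

Finally, for $a\in\Sigma$ put
$$\Omega=[B_u],[B_v],[B_{\bar v}],[B_{\bar u}],\qquad
\Lambda_a=J,\ \Omega,\Delta_a,\Omega,\ \Omega,\Delta_a,\Omega,\ \Delta_e.$$

We consider two rigid grammars. The grammar $G_\otimes$ assigns to $a$ the product of the entries of $\Lambda_a$. The grammar $G_/$ assigns to $a$ the category $s/(s/\Lambda_a)$, and it uses no connective other than $/$.

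### 5.2 Antecedents as queues

Call a sequence $\Gamma$ *accepted* if $\Gamma\vdash y$ is derivable. Read upwards, our derivations remove a block $\Delta_c$ from the front of the antecedent and add it at the back. The part $E$ of that block may then append a relator, and it may remove one from the front.

Two immediate consequences of the rules will be used.

- (†) If $\Pi$ is nonempty and $\Pi,\Theta\vdash B$ is derivable, then so is $A/(B/\Theta),\Pi\vdash A$.
- (‡) A derivable sequent stays derivable when an entry $B$ of its antecedent is replaced by $B/\Theta,\Theta$.

**Proposition 6.**

1. *If $P=P/\Theta$ and $\Gamma,\Theta^m$ is accepted for some $m\geq0$, then $[P],\Gamma$ is accepted.*
2. *Suppose that the sequences $\Gamma,\Delta_c,\Theta$ and $\Theta',\Gamma'$ are equal, where each of $\Theta,\Theta'$ is empty or one of the $\Theta_i$. If $\Gamma'$ is accepted, then so is $\Delta_c,\Gamma$.*

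*Proof.* For part 1, we have $P/y,\Gamma,\Theta^m\vdash P$. Apply (†), noting that $P/\Theta^m=P$.

For part 2, start from $y/y,\Gamma'\vdash y$. By (‡), replace $y/y$ by $(y/y)/P_1,P_1$, then $P_1$ by $P_1/P_2,P_2$, and so on. If $\Theta'=\Theta_i$, also replace $P_i$ by $P_i,\Theta_i$ as soon as it appears. This shows that $\Phi,\Theta',\Gamma'$ is accepted. That sequence is $\Phi,\Gamma,\Delta_c,\Theta$.

Now apply part 1 to $P_k,\dots,P_1$ in turn, with $m=1$ at the index of $\Theta$ if $\Theta$ is nonempty, and with $m=0$ otherwise. We find that $E,\Gamma,\Delta_c$ is accepted. Hence $p_c/y,E,\Gamma,\Delta_c\vdash p_c$. By (†) we get $y/Q_c,\,p_c/y,\,E,\Gamma\vdash y$, as required. ∎

**Proposition 7.** *If a nonempty string $w$ over $Z$ equals $1$ in $H$, then $\Delta_w$ is accepted.*

*Proof.* Call a nonempty string $x$ accepted if $\Delta_x$ is. Proposition 6(2) with $\Theta,\Theta'$ empty shows that $cx$ is accepted whenever $xc$ is. Repeating this, acceptance is invariant under cyclic shifts.

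Let $r\in R$. Taking $\Theta=\Delta_r$ shows that $cx$ is accepted whenever $xcr$ is. Taking $\Theta'=\Delta_r$ shows that $cx$ is accepted whenever $xc=rx'$ with $x'$ accepted. With cyclic shifts, it follows that acceptance of nonempty strings is invariant under inserting and deleting relators anywhere.

These operations lead from $w$ to $we$ and then to $e$, through nonempty strings. Finally $e$ is accepted: apply Proposition 6(2) with $\Gamma$ empty, $\Theta=\Gamma'=y$ and $\Theta'=\Delta_e$. ∎

**Proposition 8.** *Every $a_1\cdots a_n\in L$ is generated by $G_\otimes$, and also by $G_/$ if $n\ge2$.*

*Proof.* It suffices to derive $\Lambda_{a_1},\dots,\Lambda_{a_n}\vdash s$. For $G_\otimes$ one then uses the left product rule. For $G_/$, each upward use of (†) removes the first category $s/(s/\Lambda_{a_i})$ and appends $\Lambda_{a_i}$. The remaining antecedent is nonempty at each of these $n$ steps, because $n\geq2$.

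Write $\Lambda_{a_1},\dots,\Lambda_{a_n}=J,\Gamma$. By (†), it suffices to show that $\Gamma,\Delta_{\bar\sigma}$ is accepted. Read Proposition 6 upwards and consume $\Gamma$ from the left:

- a pair $[B_c]$ is removed, and any chosen number of copies of $\Delta_c$ is appended;
- a block $\Delta_c$ is moved to the back;
- when the last block $\Delta_e$ of $\Lambda_{a_i}$ is moved and $i<n$, the following $J$ is deleted.

Each $\Omega$ can thus append a string representing any chosen $n_{w,j}$ or $n_{w,j}^{-1}$. Make these choices according to relation (1) for $w=a_1a_1\cdots a_na_n$. We reach $\Delta_{\bar\sigma z}$, where $z$ is the left side of that relation with some letters $e$ inserted. Since $\bar\sigma z=1$ in $H$, Proposition 7 applies. ∎

### 5.3 A model excluding all other sentences

Let $M$ be the monoid of all subsets of $H$ under elementwise multiplication. For $\mathcal X,\mathcal Y\subseteq M$, put
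$$\mathcal Y/\mathcal X=\{S: ST\in\mathcal Y\text{ for all }T\in\mathcal X\},\qquad
\mathcal X\otimes\mathcal Y=\{ST:S\in\mathcal X,\ T\in\mathcal Y\}.$$
Suppose that the categories of a derivation have values $\|A\|\subseteq M$ which respect these operations. The usual induction on the derivation gives *soundness*: if $A_1,\dots,A_n\vdash C$ and $S_i\in\|A_i\|$, then $S_1\cdots S_n\in\|C\|$.

For $U\subseteq H$ let ${\uparrow}U=\{S:U\subseteq S\}$, and write ${\uparrow}g$ for ${\uparrow}\{g\}$. Since $\{g\}$ is the smallest member of ${\uparrow}g$,
$${\uparrow}U\,/\,{\uparrow}g={\uparrow}(Ug^{-1}).\tag{4}$$

Give the atoms and names the values
$$\|s\|={\uparrow}\sigma,\qquad \|y\|=\|p_c\|=\|P_i\|={\uparrow}1,\qquad
\|Q_c\|={\uparrow}c^{-1},\qquad\|B_c\|={\uparrow}N.$$
Every finite term in atoms and names now has a value. Different terms could, however, denote the same infinite tree. The relators were marked to deal with this.

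**Proposition 9.** *These values induce a valuation of all subtrees of the categories of $G_\otimes$ and $G_/$ which respects the connectives.*

*Proof.* We first check that the values satisfy (3). By (4), the first entry of $\Delta_c$ has value ${\uparrow}c$, and all its other entries have value ${\uparrow}1$. So dividing ${\uparrow}U$ by $\Delta_w$ gives ${\uparrow}(Uw^{-1})$. In particular $\|y/\Delta_{\bar\sigma}\|={\uparrow}\sigma$ and $\|J\|={\uparrow}1$. The equations follow, since $r=1$ in $H$ for $r\in R$, and $Nc^{-1}=N$ for $c\in\{u,v,\bar u,\bar v\}$.

Now consider the subterms of (3) and of the lexical entries. Every subtree in question is denoted by one of them, and every compound subtree by a compound one. We must show that two such terms denoting the same tree have the same value. We use induction on their total size. If both are compound, compare their components. If one is an atom, the terms coincide. Since (3) holds, it remains to check two claims:

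- (a) names with different values denote different trees;
- (b) a compound term which is not a right side of (3) does not denote the same tree as a name.

In a tree using only $/$, follow the numerators from the root, and call the successive denominators its *arguments*. Either this path ends at an atom, the *head*, or there are infinitely many arguments. The tree $Q_c$ has head $p_c$. The trees $P_i$ and $B_c$ have the infinite argument lists $\Theta_i,\Theta_i,\dots$ and $\Delta_c,\Delta_c,\dots$. We call these *periodic names*. Their first argument is $y$, $J$ or some $y/Q_d$.

No entry of $\Delta_c$ is $y$ or $J$, and only its first entry has the form $y/Q_d$. Define the *trace* of a tree as the sequence of letters $d$ given by its arguments of the form $y/Q_d$. The trace of $B_c$ is $ccc\cdots$. The trace of $P_i$ is either empty or $rrr\cdots$ with $r\in R$, and in the latter case it contains a marking letter. Hence no $P_i$ equals a $B_c$. Together with the heads of the $Q_c$, this proves (a).

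For (b), products and terms with head $s$ or $y$ clearly differ from all names. The terms with head $p_c$ other than the right side $p_c/\Delta_c$ have fewer arguments than $Q_c$. Three kinds of terms remain, all with infinitely many arguments.

- $P_i/P_{i+1}$. Its first argument has no head, unlike the first argument of any periodic name.
- $P_i/y$ or $B_c/y$, when this is not a right side of (3). Its first argument is $y$ and its second is not. This happens for no periodic name.
- $P/\Theta'$, where $P$ is a periodic name with period $\Delta_r$, and $\Theta'$ is a proper nonempty suffix of $\Delta_r$. If it equals a name, its first argument has the form $y/Q_d$. Thus $\Theta'=\Delta_{r'}$ for a proper nonempty suffix $r'$ of $r$, which forces $r=\rho e_\rho$. Its trace $r'rr\cdots$ contains $e_\rho$ and another letter, so the only possible name has trace $rrr\cdots$. But the first $e_\rho$ is at position $|r'|$ in one trace and at position $|r|$ in the other. ∎

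**Proposition 10.** *Both $L(G_\otimes)$ and $L(G_/)$ are contained in $L$.*

*Proof.* We have $\{1\}\in\|J\|$, $\{1\}\in\|y/B_c\|$ and $N\in\|B_c/y\|$. The values of the entries of $\Delta_c$ contain singletons whose product is $\{c\}$. So we can choose a set in the value of each entry of $\Lambda_a$ in such a way that the product of these sets is
$$S_a=NaNaN.$$
Thus $S_a\in\|G_\otimes(a)\|$.

We claim that $\sigma S_a\sigma^{-1}\in\|G_/(a)\|$. Let $T\in\|s/\Lambda_a\|$. Then $\sigma\in TS_a$, say $\sigma=tg$ with $t\in T$ and $g\in S_a$. Since $(\sigma g\sigma^{-1})t=\sigma$, the set $\sigma S_a\sigma^{-1}T$ contains $\sigma$. This proves the claim.

A derivation contains only subtrees of its final sequent, so soundness applies by Proposition 9. If either grammar generates $a_1\cdots a_n$, then $\sigma$ belongs to $S_{a_1}\cdots S_{a_n}$ or to the conjugate of this set by $\sigma$. These two conditions are equivalent. As $H_K$ embeds in $H$, Proposition 5 gives $a_1a_1\cdots a_na_n\in K$. Hence $a_1\cdots a_n\in L$. ∎

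Propositions 8 and 10 prove the main result.

**Theorem 2.** *Rigid rational Lambek grammars generate exactly the recursively enumerable languages without the empty word. Every such language without one-word sentences is generated by a rigid rational grammar whose only connective is $/$.*

Some restriction is needed in the second statement. With $/$ alone, a word that is a sentence by itself must have category $s$, and it then begins no longer sentence.

Theorem 2, Proposition 3 and Theorem 1 together answer the question of Section 1.

**Corollary 1.** *For every recursively enumerable $L\subseteq\Sigma^+$ there is a finite set $D$ of frames, each of at most three words, such that $L(RG^\infty(D))\cap\Sigma^+=L$. The algorithm identifies this grammar from every enumeration of its frames. In particular, some finite sample using only forward application yields a grammar with undecidable membership.*

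The theorem can also be stated without infinite trees. It then sharpens [3] in the form of the axioms.

**Corollary 2.** *Every recursively enumerable language whose strings have length at least two is generated by a rigid grammar over the ordinary one-division calculus with cut and finitely many definitions $q\dashv\vdash q'/q''$, each atom being defined at most once.*

*Proof.* Name each subtree $T$ of $G_/$ by an atom $q_T$, atoms naming themselves. Take the definitions $q_{B/A}\dashv\vdash q_B/q_A$, and assign $q_{G_/(a)}$ to $a$. Every rational inference is simulated by the same inference and a cut with a definition. Conversely, the model of Proposition 9 validates cut and the definitions, so the proof of Proposition 10 still applies. ∎

## 6 A weaker occurs check that preserves context-freeness

Must the learner reject all cycles? To answer this, translate categories into polarised linear formulae. We use the mirror image of the convention of [2], so as to keep the word order:

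| $T$ | $B/A$ | $A\backslash B$ | $A\otimes B$ |
|---|---|---|---|
| $T^-$ | $B^-\otimes A^+$ | $A^+\otimes B^-$ | $A^-\mathbin{\wp}B^-$ |
| $T^+$ | $A^-\mathbin{\wp}B^+$ | $B^+\mathbin{\wp}A^-$ | $B^+\otimes A^+$ |

The table gives each compound signed category a left child and a right child. The signed subtrees of a lexicon thus form a finite directed graph with left and right edges.

**Definition 2.** A rational grammar has *centre embedding* if some closed walk in this graph uses both a left edge and a right edge.

There is no centre embedding in $X=X/p$, in $X=(X\otimes p)/q$, or in $X=p/(X\backslash p)$. The last category has unbounded order. There is centre embedding in $X=p/(p/X)$, and likewise in the categories $Q_c$ of (3).

We need three known results.

- **Proof nets** ([8] and [18, Chapter 6]). A sequent $A_1,\dots,A_n\vdash C$ of finite categories is derivable exactly when the leaves of $A_1^-,\dots,A_n^-,C^+$ can be linked in noncrossing pairs $p^-,p^+$ subject to two conditions. First, deleting one child edge at each $\wp$ always leaves a tree. Second, no subformula has all its leaves linked among themselves.
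- **Self-embedding** [5]. A context-free grammar with no derivation $X\Rightarrow^*\alpha X\beta$, where $\alpha$ and $\beta$ are both nonempty, generates a regular language.
- **Matchings** [1, 16]. Let $\varphi$ be a monadic second-order (MSO) sentence about strings equipped with a noncrossing matching of positions. The strings admitting a matching that satisfies $\varphi$ form a context-free language.

The last two results are effective.

Fix a grammar without centre embedding. In a truncation of $A^-$, define the *level* of a node as the number of maximal runs of left steps or of right steps on the path from the root to that node.

Levels are at most $2m$, where $m$ is the number of signed subtrees of the lexicon. Otherwise, two of the nodes at which runs $1,3,\dots,2m+1$ begin would carry the same signed category. The path between them would be a centre embedding.

The *code* of a truncation lists all its nodes in infix order. The symbol for a node records its signed category, its level, whether it is a leaf, and its side (left child, right child or root). This alphabet is finite.

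**Proposition 11.** *For each lexical category $A$, the codes of the truncations of $A^-$ form a regular language. In a concatenation of codes, the parent relation is first-order definable.*

*Proof.* Take a nonterminal for each triple consisting of a signed category, a side and a level. It rewrites to the corresponding leaf symbol. If the category is compound, it also rewrites to the nonterminal of its left child, its own node symbol, and the nonterminal of its right child. A path with both a left and a right step increases the level. So this grammar is not self-embedding, and its language is regular.

Let $\nu$ be a left child. The positions strictly between $\nu$ and its parent are those of the right subtree of $\nu$. All of them have a greater level than $\nu$, whereas the parent does not. The parent is therefore the first position to the right of $\nu$ whose level is at most that of $\nu$. The case of a right child is symmetric. ∎

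**Theorem 3.** *Every rational Lambek grammar without centre embedding, rigid or not, can be effectively converted into a context-free grammar with the same language.*

*Proof.* Consider the strings consisting of one or more codes of truncated lexical categories, followed by a leaf $s^+$. Mark the root of each lexical code with a word having that category. By Proposition 11, these strings form a regular language, which is therefore MSO-definable.

Represent axiom links by a noncrossing matching. A first-order formula says that exactly the leaves are matched, and that partners carry the same category with opposite signs.

Since the parent relation is definable, both correctness conditions are expressible in MSO. For the first, quantify over the sets containing exactly one child of every $\wp$ node, and state that the resulting graph is connected and acyclic. For the second, state that every node has a leaf in its subtree which is matched outside that subtree.

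The strings admitting a correct matching thus form a context-free language. Apply the homomorphism that keeps only the words marked at the roots. By Proposition 1 and the proof net criterion, its image is the language of the grammar. Every step is effective. ∎

Substitutions preserve closed walks and the directions of their edges. Hence, if the target has no centre embedding, Proposition 2 shows that no conjecture of $RG^\infty$ has any. The condition is easy to test: no strongly connected component may contain both a left edge and a right edge.

**Corollary 3.** *Replace the occurs check in the algorithm of [2] by the rejection of centre embedding. The resulting learner outputs only grammars with context-free languages. It identifies every finitely determined grammar without centre embedding.*

This class strictly contains the one learnt in [2]. For instance, it contains the grammar inferred from the two examples of Section 1, whose frames give *reading* arbitrarily many arguments.

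## 7 Conclusion and possible extensions

Removing the occurs check leaves a learner that still converges on all the grammars it learnt before. It also allows a sample of very short sentences to define an arbitrary recursively enumerable language. Rejecting centre-embedded categories is enough to restore context-freeness.

Two limits should be noted. Theorem 2 uses no auxiliary words, but Corollary 1 does, in order to teach the recursive equations. We do not know which languages are exactly of the form $L(RG^\infty(D))$. Also, the absence of centre embedding is only a sufficient condition for an individual grammar to be context-free, and our translation through MSO gives no useful size bound.

The same question can be asked for the commutative calculus. Our group argument does not transfer, since finitely generated abelian groups have decidable word problems.
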